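# Exact Autoencoders from Loop Contractions: The Learning Difficulty of Contractible Manifolds in Dimensions Five and Higher

Claude

*Autonomous unpublished manuscript*

## Abstract

An autoencoder maps a data manifold to a latent space and back. Lei, Luo, Yau and Gu asked which property of the manifold decides how large such a network must be, and they gave a necessary condition.

We give a two-sided answer, up to polynomials, for contractible triangulated manifolds of fixed dimension $m\ge5$ and bounded vertex degree. Networks have bounded weights, and the decoder must send the whole latent cube into the manifold. The size of the smallest exact ReLU autoencoder with latent dimension $m$ is then polynomially equivalent to the size of the smallest network that shrinks the loops of the manifold. The polynomials also involve the size of the mesh. In particular, any autoencoder that meets the requirements up to a small fraction of the mesh scale, in any latent dimension, can be replaced at polynomial cost by an exact one in dimension $m$.

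For the same manifolds, the least number of linear pieces is polynomially equivalent to an isoperimetric constant. Both results come from a version of Stallings' engulfing theorem in which the homeomorphism is computed by a small circuit.

## 1 Introduction

The geometric view of deep learning in [10] regards a ReLU autoencoder as a piecewise linear (PL) parametrization of the data manifold. The encoder embeds an $m$-manifold $\Sigma$ in $\mathbb R^m$, and the decoder maps latent codes to points of $\Sigma$. One of the central problems posed there is to describe the complexity of a manifold in a way that can be compared with the capacity of a network.

The invariant proposed in [10] counts charts on which a linear projection is injective. It gives only a lower bound. A worst-case upper bound cannot complete the picture either: for $m\ge5$, no computable function of the number of simplices bounds the subdivision needed to embed a complex in $\mathbb R^m$ [8, 15]. We therefore look for a quantity that measures the cost of each individual manifold.

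**Exact Representation.** We ask for networks $\varphi:\Sigma\to[0,1]^m$ and $\psi:[0,1]^m\to\Sigma$ with $\psi\varphi=\mathrm{id}$. Every sample is recovered, and every code generates a sample. This makes $\Sigma$ a retract of a cube, so $\Sigma$ must be contractible.

**Learning Difficulty.** Such an autoencoder can shrink any loop inside $\Sigma$: encode the loop, shrink it in the cube, and decode. Our main theorem is the converse. A network that approximately shrinks the edge graph of $\Sigma$ can be turned into an exact autoencoder of polynomially related size. The given network need not be injective anywhere, and it only has to handle a one-dimensional subset of $\Sigma$.

**Number of Linear Pieces.** Capacity is measured in [10] by counting linear pieces. For this measure the answer is geometric. It is given by the areas needed to fill loops and the volumes needed to fill cycles.

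### 1.1 Contributions

Let $\Sigma\subset[0,1]^n$ be a contractible combinatorial manifold of fixed dimension $m\ge5$, with $N$ vertices of bounded degree and mesh condition number $\kappa$. For networks with bounded weights, Theorem 5.2 proves

$$\text{size of an exact autoencoder}\ \le\ (\text{size of a loop contraction}+N+n+\log\kappa)^{O(1)}.$$

It follows that exact autoencoding, approximate autoencoding in any latent dimension, denoising and loop contraction (Definition 3.2) have polynomially equivalent costs.

Theorem 5.3 characterizes the number of pieces and the Lipschitz constants of an autoencoder, again up to polynomials, by isoperimetric constants. Corollary 5.4 gives small exact atlases for closed simply connected manifolds. The main tool is Theorem 4.6, an engulfing theorem with polynomial bounds.

### 1.2 Organization

Section 2 reviews related work, and Section 3 fixes the definitions. Section 4 shows that ReLU networks can carry out engulfing. Section 5 deduces the main results.

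## 2 Previous Works

**Autoencoders.** Topological obstructions to exact autoencoding are studied in [2]. Kvalheim and Sontag [9] show that they disappear if a set of small measure is discarded. Schonsheck, Chen and Lai [18] avoid them by using several charts. We ask for the cost when a single global chart exists.

**ReLU Representations.** A PL function on a mesh has a ReLU network whose size is comparable to that of the mesh [3]. Our meshes can be exponentially larger than the networks we need. We therefore combine bit extraction [1], simulation of Boolean circuits [6], the max–min formula [16] and a median over shifted grids [12].

**Engulfing.** That a compact contractible PL $m$-manifold embeds in $\mathbb R^m$ for $m\ge5$ is a classical consequence of the engulfing method of Stallings [20, 21]. Pushing along the shadow of a homotopy, and stretching between dual skeleta, both come from that method. The number of charts in Corollary 5.4 is Luft's [13]. Our contribution is the complexity bound.

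**Quantitative Topology.** Lipschitz null-homotopies and efficient bordisms are constructed in [4, 14]. Freedman and Krushkal [8] bound the complexity of embeddings of $k$-complexes in $\mathbb R^{2k}$ by an isoperimetric constant of a coboundary map. Filakovský, Franek, Wagner and Zhechev [7] take a loop contraction as input and compute representatives of homotopy groups in exponential time. Lemma 4.3 is related to their effective Hurewicz theorem, but represents its output by a circuit. We know of no earlier polynomial bound for engulfing.

## 3 Manifold Structure

### 3.1 Concepts and Notations

The integers $m\ge5$ and $D$ are fixed, and all implied constants depend only on them. We use the maximum norm for points and the $\ell^1$ norm for chains. A simplicial complex $X$ carries the metric of its barycentric coordinates $(x_v)$, and $X^{(p)}$ is its $p$-skeleton.

**Definition 3.1 (Data Manifold).** A *data manifold* is a compact connected combinatorial $m$-manifold $\Sigma$ with $N$ vertices, each in at most $D$ simplices, embedded in $[0,1]^n$ linearly on each simplex. Let $\kappa\ge1$ be a Lipschitz constant for the barycentric coordinates as functions on $\Sigma\subset\mathbb R^n$. Put

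$$|\Sigma|=N+n+\log\kappa,\qquad \varepsilon=\frac1{10(m+1)\kappa},$$

and let $\Sigma_\varepsilon$ be the closed $\varepsilon$-neighborhood of $\Sigma$.

A *network* is a feedforward ReLU network with real weights and biases in $[-2,2]$. Its *size* $s$ counts all neurons, including inputs and outputs, so it is $(2s)^s$-Lipschitz. Weights of magnitude $W$ can be simulated with $O(\log W)$ layers.

**Definition 3.2 (Four Tasks).**

1. An *exact autoencoder* is a pair of networks with $\varphi(\Sigma)\subset[0,1]^m$, $\psi([0,1]^m)\subset\Sigma$, and $\psi\varphi=\mathrm{id}$ on $\Sigma$.
2. A *denoiser* is a network that maps $[0,1]^n$ into $\Sigma_\varepsilon$ and moves points of $\Sigma$ by at most $\varepsilon$.
3. A *rough autoencoder* is a pair of networks with $\varphi(\Sigma)\subset[0,1]^k$ for some $k$, $\psi([0,1]^k)\subset\Sigma_\varepsilon$, and $|\psi\varphi(x)-x|\le\varepsilon$ on $\Sigma$.
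4. A *loop contraction* is a network $H$ that maps $\Sigma^{(1)}\times[0,1]$ into $\Sigma_\varepsilon$, with $H(x,0)$ constant and $|H(x,1)-x|\le\varepsilon$ for $x\in\Sigma^{(1)}$.

The least total sizes are denoted by $\mathcal A(\Sigma)$, $\mathcal D(\Sigma)$, $\mathcal R(\Sigma)$ and $\mathcal L(\Sigma)$.

**Definition 3.3 (Filling Constants and Pieces).** $\mathrm{Area}(\Sigma)$ is the least number of moves that suffices to shrink every edge loop of length at most $2N$. A move slides across a triangle, or inserts or cancels a backtrack. $\mathrm{Fill}(\Sigma)$ is the least constant such that every integral cycle $z$ of positive dimension bounds a chain of norm at most $\mathrm{Fill}(\Sigma)\|z\|$.

$\mathcal P(\Sigma)$ is the least total number of simplices in a subdivision of $\Sigma$ and a triangulation of $[0,1]^m$ on which the two maps of an exact autoencoder are simplexwise affine.

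### 3.2 Efficient Maps

We use two parameters: a precision $\Lambda\ge N$ and a circuit size $S\ge N+\log\Lambda$. The *height* of rational data is the largest absolute value of a numerator or denominator.

A *complex* will have dimension at most $m$, bounded degree and $O(N)$ vertices. A *bounded subdivision* cuts each simplex into $O(1)$ simplices of height $O(1)$. Our spaces are products of boundedly many complexes and bounded intervals, and we work in the standard coordinates of each cell. On these spaces a Lipschitz bound on every cell gives a comparable global bound.

**Definition 3.4 (Controlled Map).** A map is *computable* if its values at rational points of bit length $b$ are rational and are given by a Boolean circuit of size $(S+b)^{O(1)}$. It is *controlled* if it is also $\Lambda^{O(1)}$-Lipschitz.

**Definition 3.5 (Tame Map).** A *lattice family* consists of the affine maps

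$$x\mapsto (Lx+c)/q.$$

Here $c$ is an arbitrary integer vector, and $(L,q)$ comes from a list of $N^{O(1)}$ integer matrices and positive integers of height $\Lambda^{O(1)}$. A map is *tame* if it is continuous, computable, and agrees at each point with some member of one lattice family. A homeomorphism is *bi-tame* if it and its inverse are tame.

A *periodic arrangement* consists of all hyperplanes $\ell=k$, $k\in\mathbb Z$, for a list of $N^{O(1)}$ integer linear forms $\ell$ of height $\Lambda^{O(1)}$. The list includes the coordinates.

**Lemma 3.6.**

1. *Sums, compositions, and inverses of invertible members of lattice families lie in lattice families. Tame maps are closed under boundedly many compositions, sums, maxima and minima.*
2. *A tame map is affine on each cell of a periodic arrangement. It has $\Lambda^{O(1)}$ pieces and is controlled.*
3. *(Gap principle.) Two disjoint finite unions of polytopes whose vertices have height $\Lambda^{O(1)}$ are at distance at least $\Lambda^{-O(1)}$.*

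*Proof.* Part 1 follows from the formulas and Cramer's rule.

For part 2, treat one output coordinate at a time, and take the forms $q'L-qL'$ for all pairs in the list. On an open cell, two members of the family agree everywhere or nowhere. Finitely many members cover the graph, so by connectedness one of them equals the map on that cell. There are $\Lambda^{O(1)}$ cells because the dimension is bounded.

In part 3, the distance is the positive value of a linear program of height $\Lambda^{O(1)}$ in boundedly many variables. ∎

A *small* number will mean the reciprocal of a sufficiently large integer bounded by $\Lambda^{O(1)}$. The exponent may depend on earlier choices. Only boundedly many such choices are made.

## 4 Learning Capability

### 4.1 Main Ideas

We want to move a skeleton of a manifold into a single chart by a bi-tame homeomorphism. A contraction of the loops first gives a contraction of the skeleton. We then push along the tracks of that contraction.

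There may be exponentially many tracks, each exponentially long, so all pushes of a given dimension must happen at once. A circuit must also be able to tell which track passes near a given point. This looks like inverting an arbitrary circuit.

We solve the second problem by adding a generic linear drift to the contraction. After the drift, a point's position determines its possible preimages through an integer program in boundedly many variables. The same drift makes the relevant tracks disjoint, which solves the first problem. Disjointness is where $m\ge5$ is used.

### 4.2 ReLU Realization

**Lemma 4.1.** *A tame function on $[0,1]^m$ is computed exactly by a network of size $S^{O(1)}$. A tame function on a data manifold $\Sigma\subset\mathbb R^n$ is computed exactly by a network of size $(S+|\Sigma|)^{O(1)}$.*

*Proof.* Extend the function $F$ to $[-1,2]^m$ by clipping its input. Choose a power of two $b=\Lambda^{O(1)}$ so large that a cube $Q$ of side $1/b$ meets at most one hyperplane for each form in Lemma 3.6(2). Then $Q$ is cut into $N^{O(1)}$ full-dimensional cells $P$.

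Given the position of $Q$, a circuit of size $S^{O(1)}$ lists these cells. By evaluating $F$, it finds for each cell a member $f_P$ of the lattice family equal to $F$ on $P$. The arrangement contains the hyperplanes $f_P=f_{P'}$, so the max–min formula [16] gives

$$F=\max_P\ \min\{f_{P'}: f_{P'}\ge f_P\text{ on }P\}\qquad\text{on }Q.\tag{1}$$

The circuit also outputs the index sets in (1).

Suppose $x$ is at distance at least $1/(8mb)$ from the walls of a grid of such cubes. Then $O(\log b)$ steep ReLU thresholds extract the bits of its cube exactly, and ReLU gates simulate the circuit. The network computes $Lx/q$ for every pair in the list. It forms $c/q$ linearly from the bits of $c$ and evaluates (1). Selection by a bit $e$ uses

$$ey=(y-B(1-e))_+-(-y-B(1-e))_+\qquad(|y|\le B).$$

Do this for the $2m+1$ grids shifted diagonally by multiples of $1/((2m+1)b)$. Each coordinate of $x$ is too close to a wall for at most one grid. Hence at least $m+1$ outputs equal $F(x)$, and so does their median.

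Now let $F$ be defined on $\Sigma$. For an $m$-simplex $\Delta$, extend its affine coordinates to $\kappa$-Lipschitz affine functions on $\mathbb R^n$. Following these by a fixed PL retraction onto the standard simplex gives a retraction $\pi_\Delta:\mathbb R^n\to\Delta$. If $B=\kappa\Lambda^{O(1)}$ is a Lipschitz constant for $F$, then

$$F(x)=\max_\Delta\big(F(\pi_\Delta x)-B|x-\pi_\Delta x|\big)\qquad(x\in\Sigma).$$

The first part applies to each term. ∎

### 4.3 From Loops to Skeleta

A *contraction* of a subcomplex $K\subset X$ is a homotopy $K\times[0,1]\to X$ from a constant vertex to the inclusion. If $X$ is connected, an edge path changes that vertex to any other.

**Lemma 4.2.** *A controlled contraction can be replaced by a tame one. If $\Sigma$ has a loop contraction of size $s$ and $\Lambda\ge\kappa(2s)^s$, then $\Sigma^{(1)}$ has a tame contraction in $\Sigma$.*

*Proof.* Let $H$ be a controlled contraction of $K$. Order the vertices of $K$, and give $K\times[0,1]$ the Freudenthal–Kuhn triangulation with a small step $1/a$. Send each grid vertex $y$ to a vertex $v$ with $H(y)_v\ge1/(m+1)$.

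The coordinates of $H$ vary by less than $1/(m+1)$ on a grid simplex. The vertices chosen for that simplex therefore lie in the carrier of one value of $H$, and we obtain a simplicial map $\theta$. The grid simplices have boundedly many shapes, so $\theta$ is tame. It is constant at time $0$, and $\theta(x,1)$ lies in the carrier of $x$.

To correct the top, give each $\Delta\times\Delta\times[0,1]$ the staircase triangulation. Let $J$ be the simplicial map with $J(v,v',0)=v$ and $J(v,v',1)=v'$. Then $J(\theta(x,1),x,t)$ is a tame homotopy from $\theta(x,1)$ to $x$.

For a network $H$, round its weights and the vertices of $\Sigma$ to $S^{O(1)}$ bits. Linear programming finds a point of $\Sigma$ within $3\varepsilon$ of $H(y)$. Use this point in place of $H(y)$, with one fixed choice at time $0$. For a small step, these points differ by at most $7\varepsilon$ on a grid simplex, and at time $1$ they are within $4\varepsilon$ of $x$. Since $7\varepsilon\kappa<1/(m+1)$, the same argument applies. ∎

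**Lemma 4.3.** *Let $X$ be a connected complex in which $X^{(1)}$ has a controlled contraction. Suppose every $j$-cycle $z$ with $1\le j\le k$ bounds a chain of norm at most $\Lambda^{O(1)}\|z\|$. Then the $k$-skeleton of $X$, and of every bounded subdivision of $X$, has a controlled contraction.*

*Proof.* Fix a vertex $o$, and let $s(v)$ be a shortest edge path from $o$ to $v$. Inductively, let $s(\sigma)$ be a filling of $\sigma-s\partial\sigma$. Then $\partial s+s\partial=\mathrm{id}$ in degrees $1,\dots,k$, and $s$ has height $\Lambda^{O(1)}$.

Suppose $X^{(j-1)}$ has a controlled contraction, where $2\le j\le k$. Extend it one skeleton at a time, using fixed PL retractions of prisms. This gives a controlled homotopy from the identity to a map $f$ with $f(X^{(j-1)})=o$. It remains to shrink $f$ on $X^{(j)}$.

Consider controlled maps $([0,1]^j,\partial)\to(X,o)$. Write $+$ for concatenation in the second coordinate and $\simeq$ for controlled homotopy relative to the boundary. For an integer $a$, put

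$$(a\cdot e)(t,y)=e(at\bmod1,\,y).$$

For an oriented $j$-simplex $\sigma$, take a fixed based PL map of degree one from the cube to $\sigma\cup\mathrm{Cone}(\partial\sigma)$. Follow it by $f$ on $\sigma$ and by the constant $o$ on the cone, and call the result $e_\sigma$. For a chain $c$ of height $\Lambda^{O(1)}$, put $\langle c\rangle=\sum_\sigma c_\sigma\cdot e_\sigma$. This map is controlled, because integers are stored in binary. We have

$$a\cdot\langle c\rangle=\langle ac\rangle,\qquad \langle c\rangle+\langle c'\rangle\simeq\langle c+c'\rangle,\qquad \langle\partial\tau\rangle\simeq o\tag{2}$$

for every $(j+1)$-simplex $\tau$.

The first relation is an identity. The second takes $N^{O(1)}$ elementary steps. We resize slots, exchange neighboring summands, and change the direction of a concatenation. We then merge $a\cdot e$ and $a'\cdot e$ by linearly interpolating the corresponding maps $[0,1]\to\mathbb R$.

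The third relation is the homotopy addition theorem. We apply it in a model of bounded size, namely the cell with a cone attached over its $(j-1)$-skeleton. There the homotopy can be fixed once and taken rational and PL. Its composition with $f$ is controlled.

Now define a map on $X^{(j)}\times[0,1]$. It equals $f$ on the top, and $o$ on the bottom and over $X^{(j-2)}$. On $\rho\times[0,1]$, for a $(j-1)$-simplex $\rho$, it equals $\langle s\rho\rangle$. With the appropriate orientation convention, homotopy addition and (2) give a controlled homotopy from the boundary map of $\sigma\times[0,1]$ to

$$\langle\sigma-s\partial\sigma\rangle=\langle\partial s\sigma\rangle\simeq\sum_\tau(s\sigma)_\tau\cdot\langle\partial\tau\rangle\simeq o.$$

So the map has a controlled extension over every prism. This completes the induction, which has at most $m$ steps.

For a bounded subdivision, send each new vertex to a vertex of its carrier. This simplicial map takes the new $k$-skeleton into the old one. The straight-line homotopy joins it to the identity. ∎

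### 4.4 General Position

Let the complex $M$ be a closed connected oriented combinatorial $m$-manifold. Call it *charted* if every vertex star has an orientation-preserving embedding $\chi_v$ in $\mathbb R^m$ that is linear on simplices, has bounded height, and sends $v$ to $0$.

Every such $M$ has a charted bounded subdivision. Indeed, its stars have finitely many types, and each type has a rational PL embedding. Take a common subdivision on which these embeddings are linear, fine enough that each new star lies in an old one. Barycentric subdivision preserves the property.

Assume $M$ is charted. Put $U_v=\chi_v^{-1}((-c_0,c_0)^m)$, where the rational constant $c_0$ is so small that $\overline U_v$ lies in the open star.

**Perturbations.** Let $\mathrm{clip}(u,a)$ truncate each coordinate of $u$ to $[-a,a]$. Color the vertices properly with $r=O(1)$ colors. For $u_i\in\mathbb R^m$, apply

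$$z\mapsto\chi_v^{-1}\big(\chi_v(z)+\mathrm{clip}(u_i,c_1z_v)\big)$$

in the stars of all vertices $v$ of color $i$. For a sufficiently small rational constant $c_1$, this is a uniformly bi-Lipschitz homeomorphism of $M$. Let $\Phi(z,u)$ be the composition over all colors, where $u=(u_1,\dots,u_r)$ lies in a sufficiently small fixed cube about $0$.

The domain of $\Phi$ is covered by $O(N)$ full-dimensional polytopes of bounded height. Each is mapped into one $m$-simplex by a formula

$$\Phi(z,u)=Pz+Qu+e,\qquad \operatorname{rank}Q=m.\tag{3}$$

To see the rank, note that some $z_v$ is at least $1/(m+1)$. The step for the color of $v$ is then an unclipped translation, and the later steps are homeomorphisms.

If $u(z)$ is affine with sufficiently small coefficients, the bi-Lipschitz bound shows that $z\mapsto\Phi(z,u(z))$ is injective. By invariance of domain it is a homeomorphism. It is bi-tame when $u$ has height $\Lambda^{O(1)}$.

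**The track.** Fix a vertex $o$ and $0\le p\le m-3$. Suppose $K=M^{(p)}$ has a controlled contraction. For $p\ge1$, let $Z_p$ be the union of the simplices of the barycentric subdivision that miss $M^{(p-1)}$. It has dimension $m-p$. Put $Z_0=M\setminus U_o$. Our aim is to move $K$ off $Z_p$.

By Lemma 4.2 there is a tame map $T_0:K\times[0,4]\to M$ with $T_0(x,t)=o$ for $t\le1$ and $T_0(x,t)=x$ for $t\ge2$. Write $y=(x,t)$. For affine functions $u(y)$ and $u'(z)$ with sufficiently small coefficients, put

$$T(y)=\Phi(T_0(y),u(y)),\qquad \Psi(z)=\Phi(z,u'(z)),\qquad Z=\Psi^{-1}(Z_p).$$

Then $T(K\times[0,1])$ misses $Z$. Also, $T(\cdot,2)$ is the restriction of the homeomorphism $\Psi_2(z)=\Phi(z,u(z,2))$.

A *sheet* is a member $\vartheta(y)=(Ly+c)/q$ of the lattice family of $T_0$. It goes from a prism $\alpha\times[0,4]$, with $\alpha$ a $p$-simplex, to an $m$-simplex $\Delta$, and is restricted to $\vartheta^{-1}(\Delta)$. There are $\Lambda^{O(1)}$ nonempty sheets. We keep all of them, whether or not $T_0$ uses them. Write $y\rightsquigarrow z$ if $z=\Phi(\vartheta(y),u(y))$ for some sheet. In particular $y\rightsquigarrow T(y)$.

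A sheet and a piece (3) determine a *branch* of this relation. It is an affine map on a polytope,

$$y\mapsto Wy+Pc/q+e',\qquad W=PL/q+Q\,Du,\tag{4}$$

where $Du$ is the linear part of $u$. The *type* of a branch consists of all its data except $c$. There are $N^{O(1)}$ types. Define the *shadow*

$$G=\{x\in K:(x,t)\rightsquigarrow z\text{ for some }t\text{ and some }z\in Z\}.$$

**Lemma 4.4.** *The functions $u,u'$ can be chosen with height $\Lambda^{O(1)}$ so that the following hold.*

1. *For each type, $W$ has rank $p+1$, and its time column is parallel to no facet of the target simplex. No nonzero vector $P(c-c')/q$ arising from two nonempty sheets of that type lies in the image of $W$.*
2. *$T$ is injective on $(R\times[0,4])\cup(K\times\{2\})$, where $R$ is a neighborhood of $G$ in $K$ of small radius.*

*Proof.* We first show that generic choices work. Since $Q$ is onto, $W$ ranges over an open set of $m\times(p+1)$ matrices. As $p+1<m$, part 1 holds generically.

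Let

$$\Omega=\{(y,y',z):y\ne y',\ y\rightsquigarrow z,\ y'\rightsquigarrow z\}.$$

For $y\ne y'$, the values $u(y)$ and $u(y')$ vary independently. By (3), equality of two given branches at these points imposes at least $m$ independent conditions on $u$. Counting dimensions gives three facts for generic $u$:

- $\dim\Omega\le2p+2-m$;
- the part of $\Omega$ with $t'=2$ has dimension at most $2p+1-m$;
- the part with $x=x'$ is empty, since $p+2<m$.

The closure $\overline\Omega$ is a finite union of polytopes, none contained in $\{y=y'\}$. Its part with $y=y'$ therefore has dimension at most $2p+1-m$. Let $K_1\subset K$ be the set of $x$-coordinates of this part and of the closure of the part with $t'=2$. Then $K_1$ is compact and $\dim K_1\le2p+1-m$.

If $p=0$, then $\Omega$ is empty and we take $u'=0$. Otherwise fix $u$ and vary $u'$. The condition $z\in Z$ has codimension at least $p$, and it is independent at two distinct points. For generic $u'$ we therefore have the following.

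- $Z$ misses the projection of $\Omega$ to $M$, and all $z$ with $(x,t)\rightsquigarrow z$ and $x\in K_1$. Both sets have dimension at most $2p+2-m<p$.
- $Z\times Z$ contains no pair $z_1\ne z_2$ with $(x,t_1)\rightsquigarrow z_1$ and $(x',t_2)\rightsquigarrow z_2$, where $(x,x')$ comes from an element of $\Omega$. These pairs form a set of dimension at most $2p+4-m$, which is less than $2p$ because $m\ge5$.

It follows that $G\cap K_1=\emptyset$. Moreover, no element of $\overline\Omega$ has $x,x'\in G$. For an element with $y=y'$, this holds because $x\in K_1$. For an element of $\Omega$, take points $z_1,z_2\in Z$ witnessing $x,x'\in G$. The second condition excludes $z_1\ne z_2$. If $z_1=z_2$, then $x\ne x'$ puts this point in the projection of $\Omega$, which the first condition excludes.

We now bound the heights. Each requirement above splits into $\Lambda^{O(1)}$ conditions, indexed by bounded tuples of branches, pieces and simplices. Each condition involves boundedly many coefficients, and fails on a semialgebraic set of bounded complexity with empty interior. Such a set lies in the zero set of a nonzero polynomial of bounded degree [5]. The product of these polynomials has degree $\Lambda^{O(1)}$. It cannot vanish on a grid with more than that many values per coordinate. We choose $u$, and then $u'$, from such grids.

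The gap principle now separates $G$ from $K_1$, and $G\times G$ from the pairs $(x,x')$ of $\overline\Omega$. Together with the injectivity of $\Psi_2$, this gives part 2. ∎

### 4.5 Cell Decomposition

Choose a periodic arrangement on $K\times[0,4]$ on whose cells $T$ is affine, and write its forms as $\ell(x)+bt$. On $K$, take the periodic arrangement of all forms $b'\ell-b\ell'$. Add large multiples of the coordinates, so that every cell has diameter less than the radius of $R$.

Over an open cell $\sigma$, any two sections $t=(k-\ell(x))/b$ are equal or disjoint. They cut $\sigma\times[0,4]$ into *layers* on which $T$ is affine. On an open layer, or on a section, each barycentric coordinate of $T$ is identically zero or everywhere positive. By Lemma 4.4(1), each path $T(x,\cdot)$ meets $M^{(m-1)}$ only finitely often. Hence every open layer maps into an open $m$-simplex.

Call a cell *active* if its closure meets $G$. Let $R_0\subset R$ be the union of the closures of the active cells. The inactive cells form a subcomplex $K_0$ that misses $G$. Define compact sets

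$$C_{-1}=T\big((K_0\times\{2\})\cup((K_0\cap R_0)\times[0,2])\cup(R_0\times[0,1])\big),$$

$$C_j=C_{j-1}\cup\bigcup_{\sigma\text{ active},\ \dim\sigma=j}T(\sigma\times[0,2]).$$

Then $C_{-1}$ misses $Z$, and $C_p$ contains $\Psi_2(K)$.

**Lemma 4.5.** *For $0\le j\le p$ and every small $\rho$, there is a bi-tame homeomorphism $g_j$ of $M$ that maps $C_j$ into the $\rho$-neighborhood of $C_{j-1}$.*

*Proof.* **Boxes.** Let $\sigma$ be an active $j$-cell. Use $j$ barycentric coordinates as affine coordinates on it, chosen by a rule that depends only on its direction. Let $d(x)$ be the minimum of $|\ell(x)-k|$ over the hyperplanes of the arrangement on $K$ that do not contain $\sigma$. Put $\sigma_\eta=\{x\in\sigma:d(x)\ge\eta\}$, a compact convex polytope.

On $\sigma$, each of these functions $\ell-k$ either has slope at least $\Lambda^{-O(1)}$ or is a constant of at least that magnitude. So for small $\eta$, a point with $d\le3\eta$ is within $\eta\Lambda^{O(1)}$ of $\partial\sigma$. For $j=0$ there is no such point. Fix $\eta$ so small that

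$$T(x,t)\text{ is within }\rho\text{ of }C_{j-1}\quad\text{if }t\le2\text{ and either }d(x)\le3\eta\text{ or }t\le1+3\eta.\tag{5}$$

We extend $T$ to an embedding $\tau$ of the disjoint union of the boxes

$$X_\sigma=\sigma_\eta\times[1+\eta,3]\times[-\delta,\delta]^{m-j-1},$$

with coordinates $(y,w)$. The small number $\delta$ is chosen last.

**Tubes near a section.** Let $t_k(x)$ be the sections in increasing order. Choose a vertex $v$ of the carrier of the image of the $k$-th section. The two adjacent open layers map into the open star of $v$. On them, $\chi_vT$ is given by two affine maps $A_-$ and $A_+$.

Since $T$ is injective, the two time derivatives are nonzero and not opposite modulo the directions of the section. Some linear functional on this quotient is therefore positive on both. A suitably oriented basis of its kernel lifts to a matrix $E_k$ with $\det(DA_\pm\mid E_k)>0$. Thus

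$$\tau_k(y,w)=\chi_v^{-1}(\chi_vT(y)+E_kw)$$

is injective and preserves orientation. By the gap principle, it is defined over $\sigma_\eta$, on the nearer three quarters of both layers, for small $w$. The matrix $E_k$ is chosen from the linear parts alone and has height $\Lambda^{O(1)}$.

**Joining the tubes.** On the middle half of the layer between $t_k$ and $t_{k+1}$, and for small $w$, both $\tau_k$ and $\tau_{k+1}$ are affine maps into one $m$-simplex. They agree at $w=0$, so

$$\tau_k^{-1}\tau_{k+1}(y,w)=(y+Bw,B'w),\qquad\det B'>0.\tag{6}$$

Gaussian elimination writes (6) as a product of boundedly many maps $\xi\mapsto\xi+aw_l$. Each changes one coordinate $\xi$, and $a>-1$ when $\xi=w_l$. In each factor, replace the increment by

$$a\cdot\mathrm{clip}\big(w_l,\ \gamma\,(t-t_*(x))_+\big),\qquad t_*=(t_k+t_{k+1})/2.$$

For small $\gamma$, each modified factor is a homeomorphism, because the changed coordinate is strictly increasing as a function of itself. The product $\theta$ is the identity when $w=0$ or $t\le t_*$. For small $w$, it equals (6) on the last three eighths of the layer.

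Define $\tau$ to be $\tau_k$ on the first half of the layer, $\tau_k\theta$ on the middle half, and $\tau_{k+1}$ on the last three eighths. These formulas agree on their overlaps. Hence $\tau$ is injective on balls of a small radius independent of $\delta$, and

$$|\tau(y,w)-T(y)|\le\Lambda^{O(1)}|w|.\tag{7}$$

If $\tau(y,w)=\tau(y',w')$, then $|T(y)-T(y')|\le\delta\Lambda^{O(1)}$. For small $\delta$, injectivity of $T$ and the gap principle put both points in one box and in one such ball. So $\tau$ is an embedding.

**The push.** Let $\beta$ be the homeomorphism of $[1+\eta,3]$ that is the identity up to $1+2\eta$, sends $2$ to $1+3\eta$, and is affine on $[1+2\eta,2]$ and $[2,3]$. Put

$$\mu(x,w)=\min\{1,\ (d(x)/\eta-2)_+,\ 1-|w|/\delta\},$$

$$g(x,t,w)=\big(x,\ \max\{\beta(t),\,t-2\mu(x,w)\},\ w\big).$$

This is a homeomorphism of $X_\sigma$ that fixes its boundary. Let $g_j=\tau g\tau^{-1}$ on the tubes, and the identity elsewhere.

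Only points within $\delta\Lambda^{O(1)}$ of the sets $T(\sigma_{2\eta}\times[1+2\eta,3])$ move. By the gap principle, the only points of $C_j$ that move lie in the cores $w=0$. There $g$ keeps $x$ fixed and does not increase $t$. If $d(x)\ge3\eta$, it brings every $t\le2$ down to at most $1+3\eta$. The required inclusion follows from (5).

**Tameness.** Each local formula for $g_j^{\pm1}$ is built from lattice families by boundedly many operations. The auxiliary matrices depend only on $N^{O(1)}$ possible linear parts. So these formulas lie in a lattice family. It remains to show that a circuit can find the right one.

We use Lenstra's theorem [11]: a mixed integer linear program with a bounded number of integer variables can be solved in polynomial time. To decide whether a cell is active, try each type of branch and each of the $N^{O(1)}$ polytopes making up $Z$. Each trial is such a program, with real unknowns $(x,t)$ and integer unknown $c$.

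Now let a rational point $z$ be given. If $z=\tau(y,w)$, then by (7) some branch takes $y$ to within $\delta'=\delta\Lambda^{O(1)}$ of $z$. For each type, use Lenstra's algorithm to find one such pair $(y,c)$, if there is one. By (4), two solutions of the same type satisfy

$$|W(y-y')+P(c-c')/q|\le2\delta'.$$

If $P(c-c')\ne0$, Lemma 4.4(1) and Cramer's rule bound the left side below by $\Lambda^{-O(1)}$, independently of $\delta$. This is impossible for small $\delta$. Hence $P(c-c')=0$ and $|y-y'|\le\delta\Lambda^{O(1)}$.

We have thus found $N^{O(1)}$ small balls, one of which contains the true $y$. Each ball meets at most one hyperplane per form, so it meets $N^{O(1)}$ cells and layers. On each layer $\tau$ has boundedly many affine formulas. Invert them all and check the results. This finds $\tau^{-1}(z)$ or shows that $z$ lies in no tube. In either case we can evaluate $g_j(z)$ and $g_j^{-1}(z)$. ∎

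### 4.6 Engulfing

We need one classical move. Let $Y$ be a full subcomplex of a complex, and let $\lambda$ be the simplexwise affine function equal to $0$ at the vertices of $Y$ and $1$ at the others. Form two derived subdivisions near $Y$, with their new vertices on the levels $\lambda=1-\eta$ and $\lambda=\eta$ [17, Chapter 3]. The simplicial isomorphism between them carries $\{\lambda\le1-\eta\}$ onto $\{\lambda\le\eta\}$. It has $O(N)$ pieces and is bi-tame for small $\eta$. We call it a *squeeze toward $Y$*.

**Theorem 4.6 (Efficient Engulfing).** *Let $M$ be charted, with $m\ge5$, and let $k\le m-3$. If $M^{(k)}$ has a controlled contraction, then for every vertex $o$ there is a bi-tame homeomorphism $h$ of $M$ with $h(M^{(k)})\subset U_o$.*

*Proof.* Fix $p\le k$ and use the notation above. Suppose $g_0\cdots g_{j-1}$ maps $C_{j-1}$ off $Z$, which holds for $j=0$. By the gap principle and the Lipschitz bound, it also maps a small neighborhood of $C_{j-1}$ off $Z$. Lemma 4.5 then supplies $g_j$ such that $g_0\cdots g_j$ maps $C_j$ off $Z$. Therefore

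$$f_p=\Psi\,g_0\cdots g_p\,\Psi_2$$

maps $M^{(p)}$ off $Z_p$.

Put $h_0=f_0$. Suppose $h_{p-1}$ maps $M^{(p-1)}$ into $U_o$. Then it does the same for a small neighborhood. The set $f_p(M^{(p)})$ is at distance at least $\Lambda^{-O(1)}$ from $Z_p$. So a squeeze $s_p$ toward $M^{(p-1)}$, in the barycentric subdivision, moves it into that neighborhood. Put $h_p=h_{p-1}s_pf_p$ and $h=h_k$. This is a composition of $O(m^2)$ bi-tame maps. ∎

## 5 Learning Difficulty

### 5.1 Learnable Condition

We will use the following observation. Choose a spanning tree of a connected complex. If its fundamental loops have controlled null-homotopies, then the edge graph has a controlled contraction: shrink the tree along its geodesics, and fill the square over each remaining edge. Conversely, a controlled contraction shrinks every edge loop of length $O(N)$.

**Lemma 5.1.** *Let $\Sigma$ be a contractible data manifold. Suppose $\Sigma^{(1)}$ has a controlled contraction and $\mathrm{Fill}(\Sigma)\le\Lambda^{O(1)}$. Then there are tame maps $\varphi:\Sigma\to[0,1]^m$ and $\psi:[0,1]^m\to\Sigma$ with $\psi\varphi=\mathrm{id}$.*

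*Proof.* Glue two copies $\Sigma_1,\Sigma_2$ of the barycentric subdivision of $\Sigma$ along their boundary. The result $M$ is a closed oriented manifold. Identify $\Sigma$ with $\Sigma_1$, and let $\pi:M\to\Sigma$ be the folding map. We check the hypotheses of Lemma 4.3 for $M$, with $k=m-3$.

By duality, $\partial\Sigma$ is connected. Extend a spanning tree of the boundary to both halves. Every fundamental loop then lies in one half, where it has a controlled null-homotopy. So $M^{(1)}$ has a controlled contraction.

Filling inequalities are preserved, up to constants, when the cells of a regular cell complex are subdivided into boundedly many pieces. Indeed, the acyclic carrier theorem gives chain equivalences and homotopies of bounded norm. It therefore suffices to fill a $j$-cycle of the dual cell complex of $M$, where $1\le j\le m-3$.

Such a cycle corresponds to a simplicial $(m-j)$-cocycle $\zeta$. Construct a chain contraction $s$ of $\Sigma_1$ as in Lemma 4.3. On $\Sigma_1$, the cocycle $\zeta$ is the coboundary of $\zeta s$. Extend $\zeta s$ by zero and subtract its coboundary. The new cocycle vanishes on $\Sigma_1$, so its dual cycle lies in $\Sigma_2$ and can be filled there. Both steps cost a factor $\Lambda^{O(1)}$.

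Replace $M$ by a charted bounded subdivision. By Lemma 4.3, Theorem 4.6 applies to $M$ and to its barycentric subdivision. We obtain a bi-tame $h$ with $h(M^{(m-3)})\subset U_o$.

The complex $Z_{m-2}$ has dimension $2\le m-3$. So we also obtain a bi-tame $h'$ that moves it into the open star of a vertex outside $\Sigma$. Then $h'^{-1}(\Sigma)$ misses $Z_{m-2}$. A squeeze $s'$ moves this set so close to $M^{(m-3)}$ that $F=hs'h'^{-1}$ maps $\Sigma$ into $U_o$. Put

$$\varphi=\chi_oF|_\Sigma,\qquad\psi=\pi F^{-1}\chi_o^{-1},$$

and rescale $[-c_0,c_0]^m$ to the unit cube. ∎

### 5.2 Network Size

**Theorem 5.2.** *For every contractible data manifold $\Sigma$ of dimension $m\ge5$,*

$$\mathcal A(\Sigma)\le\big(\mathcal L(\Sigma)+|\Sigma|\big)^{O(1)}.$$

*Each of $\mathcal A,\mathcal D,\mathcal R,\mathcal L$ is bounded by a polynomial in $|\Sigma|$ and any one of the others. Moreover, $\mathcal A(\Sigma)\le(\mathrm{Area}(\Sigma)+|\Sigma|)^{O(1)}$. The polynomials depend only on $m$ and $D$.*

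*Proof.* A solvable system of linear equations over $\mathbb Z$ has a solution of polynomial bit length [19, Chapter 5]. Hence $\Sigma$ has a chain contraction with entries of $N^{O(1)}$ bits, and $\mathrm{Fill}(\Sigma)\le2^{N^{O(1)}}$.

Let $s=\mathcal L(\Sigma)$. Take $\Lambda=\kappa(2s)^s+2^{N^{O(1)}}$ and $S=N+\log\Lambda$. Lemmas 4.2 and 5.1 give tame maps $\varphi$ and $\psi$. Lemma 4.1 realizes the coordinates of $\varphi$ and the barycentric coordinates of $\psi$. One more linear layer maps the latter to $\mathbb R^n$. This proves the first bound.

The other reductions are direct. An exact autoencoder gives the denoiser $\psi\varphi$, with codes clipped to the cube. A denoiser is a rough autoencoder with $k=n$ and $\varphi=\mathrm{id}$. A rough autoencoder gives the loop contraction

$$H(x,t)=\psi(\min\{\varphi(x),t\}),\tag{8}$$

where the minimum is taken in each coordinate.

Finally, a sequence of $a=\mathrm{Area}(\Sigma)$ moves passes through loops of length $O(N+a)$. Performing the moves one after another gives a null-homotopy whose Lipschitz constant and circuit size are $(N+a)^{O(1)}$. Apply this to the fundamental loops, and take $\Lambda=a+2^{N^{O(1)}}$ and $S=(N+a)^{O(1)}$. ∎

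### 5.3 Linear Pieces and Lipschitz Constants

**Theorem 5.3.** *Let $\Sigma$ be a contractible data manifold of dimension $m\ge5$, and put $I=\mathrm{Area}(\Sigma)+\mathrm{Fill}(\Sigma)$. Then*

$$\mathcal P(\Sigma)\le(NI)^{O(1)},\qquad I\le(N\mathcal P(\Sigma))^{O(1)}.$$

*Some exact autoencoder has Lipschitz constants at most $\kappa(NI)^{O(1)}$ on $\Sigma$ and on the cube. Conversely, if two $\lambda$-Lipschitz maps, with $\lambda\ge1$, satisfy the conditions for a rough autoencoder, then $I\le(N\kappa\lambda)^{O(1)}$.*

*Proof.* Take $\Lambda=NI$ and $S=\Lambda^{O(1)}$. The last paragraph of the preceding proof gives a controlled contraction of $\Sigma^{(1)}$. Lemmas 5.1, 4.1 and 3.6(2) give both upper bounds.

For the converse, consider (8) on all of $\Sigma\times[0,1]$, for an exact autoencoder with $\mathcal P$ simplices. Each set $\psi^{-1}(\Delta)$ meets a simplex of the cube in a polytope defined by $O(m)$ hyperplanes. Cut the prisms over the subdivision of $\Sigma$ along $\varphi_i=t$, and along the preimages of all these $O(N\mathcal P)$ hyperplanes. After barycentric subdivision there are $(N\mathcal P)^{O(1)}$ simplices, each mapped by $H$ into one simplex of $\Sigma$.

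Send each vertex to the least vertex of the carrier of its image. This is a simplicial map. It is constant at time $0$ and is a simplicial approximation of the identity at time $1$. The image of $z\times[0,1]$ fills a cycle $z$, and the image of the cylinder over an edge loop shrinks that loop. Counting simplices bounds $I$.

For $\lambda$-Lipschitz maps, (8) is $\lambda^2$-Lipschitz. The construction in Lemma 4.2 gives a simplicial map with the same properties and $(N\kappa\lambda)^{O(1)}$ simplices. ∎

### 5.4 Several Charts

**Corollary 5.4.** *Let $\Sigma$ be a closed $k$-connected data manifold, with $m\ge5$ and $1\le k\le m-3$. Put $r=\lceil(m+1)/(k+1)\rceil$. There are $r$ pairs of networks $(\varphi_i,\psi_i)$, of size $(\mathcal L(\Sigma)+|\Sigma|)^{O(1)}$, such that $\psi_i$ maps $[0,1]^m$ into $\Sigma$, $\varphi_i\psi_i=\mathrm{id}$ on the cube, and the sets $\psi_i((0,1)^m)$ cover $\Sigma$.*

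*Proof.* Choose $\Lambda$ and $S$ as in the proof of the first bound of Theorem 5.2. The homology vanishes in degrees $1,\dots,k$, so Lemmas 4.2 and 4.3 apply. Let $M$ be the barycentric subdivision of a charted bounded subdivision of $\Sigma$.

The vertices of $M$ are colored by $m+1$ dimensions. Group the colors into $r$ classes of at most $k+1$ each. Class $i$ spans a full subcomplex $Y_i\subset M^{(k)}$. With $\lambda_i$ as in Section 4.6, the sets $\{\lambda_i\le1-1/r\}$ cover $M$.

A squeeze toward $Y_i$, followed by the map of Theorem 4.6, gives a bi-tame $F_i$ that takes the $i$-th set into $U_o$. Extend $\chi_o$ simplexwise linearly to $M$. Put $\varphi_i=\chi_oF_i$ and $\psi_i=F_i^{-1}(\chi_o|_{\overline U_o})^{-1}$, rescale the cube, and apply Lemma 4.1. ∎

## 6 Conclusion

For contractible manifolds of dimension at least five and bounded degree, the size of an exact autoencoder is governed by a one-dimensional task, that of shrinking loops. Exactness and the smallest possible latent dimension add only a polynomial cost. If linear pieces are counted instead of neurons, the filling volumes of cycles enter as well.

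These theorems concern the existence of networks and say nothing about training. The exponents are large, and dimensions below five are not covered. The encoder also maps $\Sigma$ onto only part of the latent cube. For PL balls it remains to decide whether the image can be made convex at polynomial cost, as the optimal transport step of [10] would require.
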